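# Staged Funding in Multi-round Submodular Optimization: How Many Budget Decisions Does a Round Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stochastic Budgeted Multi-round Submodular Maximization, introduced by Auletta, Ferraioli and Vinci, one budget is spent over $T$ independent rounds. Their budget-adaptivity gap compares a policy that pays item by item with one that fixes the share of each round in advance. We ask what happens in between, when each round can be funded in at most $r$ non-refundable *tranches*.

For the strongly adaptive submodular objectives of their model, we show that the gap is $1+\tilde\Theta(1/r)$, with no dependence on the horizon, the budget or the number of items. For ordinary adaptive submodular objectives, we determine the gap up to a constant factor for every fixed $r$. It is $\Theta(T)$, $\Theta(T^{1/3})$, $\Theta(T^{3/14})$ and $\Theta(T^{13/84})$ for $r=1,2,3,4$. In general it is $\Theta(T^{1/\beta_r})$, where the rational number $\beta_r$ is given by an explicit recursion and $\beta_r/r$ tends to a renewal constant $\gamma\approx1.74$. Without submodularity, the gap is $\Theta(T^{1/r})$.

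**Keywords:** Stochastic Adaptive Optimization; Submodularity; Adaptivity Gaps; Budget Allocation.

## 1 Introduction

Consider a company that runs a viral marketing campaign every month and pays for its seeds from a yearly budget. Within a month, it chooses seeds one at a time and watches the cascades that they start. Ideally, it would decide after every cascade whether to buy another seed or keep the money for later. In practice, money often has to be committed before it is used, and a commitment cannot be taken back.

Auletta, Ferraioli and Vinci [1] model such campaigns as the *Stochastic Budgeted Multi-round Submodular Maximization* (SBMSm) problem, which covers both influence maximization and stochastic probing. They define the *budget-adaptivity gap* as the worst-case ratio between the ideal policy and the best policy that splits the budget among the rounds in advance. Under a hypothesis that they call *strong adaptive submodularity*, they prove that this gap lies between $e/(e-1)$ and $2$.

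These two policies are extremes: the first makes one budget decision per item, and the second makes one per round. A familiar compromise is to give each round an initial grant and allow a few top-ups. How much of the gap do the top-ups recover, and must their number grow with the length of the campaign?

**Related Works.** The closest work is [1]. We use its model, its dynamic programming recurrence and its lower-bound instance. We also use its idea of bounding a long run by cutting it into batches of equal size. To our knowledge, top-ups have not been studied in this model, and the only previous upper bound that applies to them is the factor $2$ of [1].

Adaptive submodularity and the analysis of the adaptive greedy policy are due to Golovin and Krause [9]. Adaptivity gaps go back to Dean, Goemans and Vondrák [5]. Several works interpolate between adaptive and non-adaptive policies by limiting how often a policy may *observe*. This has been done for stochastic submodular cover [2, 8], for adaptive submodular maximization [6] and, recently, for stochastic knapsack [4]. In our setting observation is unrestricted, and only the transfers of money are limited.

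Non-refundable allocations appear in the recruitment model of Pan et al. [10]. There, $k$ units given to an individual yield $\min\{k,X\}$ for a hidden capacity $X$, and two of our lower bounds use rewards of this form. Aupy et al. [3] optimize a sequence of reservations for a single job of random length. Neither work concerns the gap studied here. One of our upper bounds ends with the revenue-plus-utility argument familiar from prophet inequalities and posted prices [7, 11].

**Our Contribution.** We define the *$r$-tranche gap*, which for $r=1$ is the budget-adaptivity gap, and we bound it for three nested classes of objectives. In the first two rows below, $r$ is fixed and $T$ grows. The last row is the supremum over all $T$.

| Objectives | $r$-tranche gap |
|---|---|
| monotone | $\Theta(T^{1/r})$ |
| adaptive submodular | $\Theta(T^{1/\beta_r})$, with $\beta_r=1,\,3,\,\frac{14}{3},\,\frac{84}{13},\dots$ |
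| strongly adaptive submodular | between $1+\frac1{r+1}$ and $1+O\big(\frac{\log r}{r}\big)$ |

The last row is the model of [1]. It says that $O(\epsilon^{-1}\log\epsilon^{-1})$ budget decisions per round recover a $1-\epsilon$ fraction of the fully adaptive optimum, without ever exceeding the budget. This is optimal up to the logarithm, even for stochastic probing. The main step shows that the rare long runs of an optimal policy can be cut short, because the money saved can be spent later at almost the same rate of return.

The middle row shows what the stronger hypothesis of [1] is worth. Without it, the budget-adaptivity gap is linear in $T$, and a single top-up reduces it to $T^{1/3}$. Moreover, $\Theta(\log T)$ tranches are necessary and sufficient for a constant gap. For each fixed $r$, the optimal order $T^{1/\beta_r}$ is attained by a polynomial-time greedy policy.

## 2 Model and Definitions

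**Preliminary Notation.** We write $[k]=\{1,\dots,k\}$ and $a^+=\max\{a,0\}$. The indicator of an event $A$ is $\mathbf 1[A]$.

### 2.1 The Multi-round Setting

An instance has $T\ge2$ rounds, an integer budget $B\ge1$ and a set $V$ of $n$ items. Round $t$ has a hidden state $\eta_t=(\eta_t(v))_{v\in V}$, drawn from a known finite distribution. States of different rounds are independent, while the coordinates of one state may be dependent. The objective $f_t(S,\eta_t)\ge0$ is non-decreasing in $S\subseteq V$.

A policy visits the rounds in order. Selecting $v$ in round $t$ costs one unit and reveals $\eta_t(v)$. If $S_t$ is the set selected in round $t$, we require $\sum_t|S_t|\le B$ on every run. The value of a policy $\pi$ is $\sigma(\pi)=\mathbb E\sum_tf_t(S_t,\eta_t)$, and $OPT$ is the largest value. We write $OPT_t(k)$ for the largest expected value of $f_t$ achievable with at most $k$ items.

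Policies may be randomized, which changes no optimum. The restriction of a policy to round $t$ is a randomized single-round policy, with the earlier rounds serving as its coins.

A *partial state* $\psi$ records the observed states of a set $S$ of items; we consider only partial states of positive probability. We write $\psi\preceq\psi'$ if $\psi'$ extends $\psi$, and
$$\Delta_t(v\mid\psi)=\mathbb E[f_t(S\cup\{v\},\eta_t)-f_t(S,\eta_t)\mid\psi].$$

**Definition 1** ([9], [1]). The function $f_t$ is *adaptive submodular* if $\Delta_t(v\mid\psi)\ge\Delta_t(v\mid\psi')$ whenever $\psi\preceq\psi'$. It is *strongly adaptive submodular* if, in addition, for every $\psi$ and $k$, any adaptive selection of at most $k$ further items has expected increment at most $OPT_t(k)$ given $\psi$.

We denote by $\mathsf{Mon}$ the class of all instances. Its subclasses with adaptive submodular and strongly adaptive submodular objectives are $\mathsf{AS}$ and $\mathsf{SAS}$. The influence maximization and stochastic probing problems of [1] belong to $\mathsf{SAS}$ [1, Appendix A].

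We will use the following form of the basic argument of [9].

**Lemma 1.** *Let $f_t$ be adaptive submodular, and run two single-round policies $\pi,\pi'$ on the same state. Suppose that $\pi$ ends in the partial state $\psi$ and that $\pi'$ selects $N'$ items. With $M=\max_v\Delta_t(v\mid\psi)$, we have $\sigma(\pi')\le\sigma(\pi)+\mathbb E[MN']$.*

*Proof.* Run $\pi$, and then run $\pi'$ from scratch. By monotonicity, the union of the two sets has expected value at least $\sigma(\pi')$. Each step of the second phase is taken in a partial state extending $\psi$, so its conditional expected gain is at most $M$. ∎

### 2.2 Tranches

**Definition 2.** An *$r$-tranche policy* makes at most $r$ withdrawals from the budget in each round. The times and the integer amounts of the withdrawals may depend on all observations so far. Each item must be paid for with money already withdrawn in its round, and money left at the end of a round is lost. The withdrawals total at most $B$ on every run.

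Let $OPT^{(r)}$ be the best value of such a policy. The *$r$-tranche gap* $BGap_r^{\mathsf C}(T)$ of a class $\mathsf C$ is the supremum of $OPT/OPT^{(r)}$ over its $T$-round instances with $OPT>0$.

For $r=1$, the amount is chosen before anything is observed in the round. By independence and backward induction, all amounts can then be fixed in advance. Hence $\sup_TBGap_1^{\mathsf{SAS}}(T)$ is the budget-adaptivity gap of [1].

All gaps are non-decreasing in $T$, since we can add rounds with zero objective. We may always postpone a withdrawal until the previous ones have been spent.

A *schedule* is a sequence of integers $0=y_0\le y_1\le\dots\le y_r$. To run a single-round policy *on the schedule $y$*, we raise the total withdrawal to the least $y_i\ge k$ just before the $k$-th selection. If the policy asks for more than $y_r$ items, we *cut it off*. If the uninterrupted policy selects $N$ items, the amount withdrawn is
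$$Z=\sum_{i=1}^r(y_i-y_{i-1})\,\mathbf 1[N>y_{i-1}].\tag{1}$$

### 2.3 Hidden Lifetimes

Most of our lower bounds use rounds that remain productive for a random number $X$ of steps, where $X$ can be learned only by paying for those steps. The next lemma realizes such rounds in the model.

**Lemma 2.** *For every random variable $X$ with values in $[n]$, there is a state distribution on $n$ items, whose state determines $X$, with the following properties.*

*(i) The objective $\min\{|S|,X\}$ is adaptive submodular.*

*(ii) Every single-round $r$-tranche policy is a mixture, independent of $X$, of behaviours of the following kind. There is a schedule $y$ such that the selected set satisfies $\min\{|S|,X\}\le\min\{y_r,X\}$, and the expected withdrawal $c$ satisfies*
$$c\ \ge\ \sum_{i=1}^r(y_i-y_{i-1})\,\mathbb P[X>y_{i-1}]\ \ge\ \max_{i\in[r]}\,y_i\,\mathbb P[X>y_{i-1}].\tag{2}$$

*Proof.* We use Shamir's secret sharing [12]. Identify the items with distinct nonzero elements of a finite field. For each $k\in[n]$, independently choose a uniform polynomial of degree less than $k$ with constant term $\mathbf 1[X>k]$. The state of an item lists the values of all these polynomials at that item.

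The first $k-1$ observed values of the $k$-th polynomial are independent and uniform, while any $k$ values determine the polynomial. Thus a partial state with $k$ items determines $\mathbf 1[X>k]$. This bit is the gain of every unselected item, and it is non-increasing in $k$. This proves (i).

The same facts let us generate the observations from randomness independent of $X$, so that the first $k$ observations depend on $X$ only through $\min\{X,k+1\}$. Fix this randomness and the coins of the policy. Let $y_1,\dots,y_r$ be the cumulative withdrawals in the run with $X=n$, repeating the last one if necessary.

In that run, the $i$-th withdrawal comes after at most $y_{i-1}$ selections. Every run with $X>y_{i-1}$ therefore withdraws at least $y_i$, which gives (2). Similarly, every run with $X>y_r$ selects at most $y_r$ items. ∎

A fully adaptive policy can select exactly $X$ items in such a round, budget permitting, by continuing while $X>|S|$.

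## 3 Arbitrary Monotone Objectives

We start with the case in which no submodularity is assumed. The rounding technique of this section will be used again in Section 5.

**Theorem 1.** *For all $r$ and $T$,*
$$\frac{\lfloor T^{1/r}\rfloor}{12(r+1)}\ \le\ BGap_r^{\mathsf{Mon}}(T)\ \le\ 2\,T^{1/r}.$$

*Proof.* The upper bound is Lemma 4(i) below with $s=T^{-1/r}$.

For the lower bound, it suffices to consider $T=n=g^r$ for an integer $g\ge2$. In each round, let the lifetime $X$ take values in $\{1,g,\dots,g^r\}$, with $\mathbb P[X\ge g^i]=g^{-i}$. Then $\mathbb EX\le r+1$. Let the objective be $\mathbf 1[\min\{|S|,X\}=n]$, and let $B=4(r+1)T$.

With probability at least $1-1/e$, some round has $X=n$. By Markov's inequality, the lifetimes sum to more than $B$ with probability at most $1/4$. Hence $OPT\ge1/3$.

Now consider a behaviour as in Lemma 2. If $c<g$, then (2) gives $y_i<g^i$ by induction on $i$, so its value is $0$. Otherwise its value is at most $1/T\le c/(gT)$. Summing over the rounds gives $OPT^{(r)}\le B/(gT)=4(r+1)/g$. ∎

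### 3.1 Technical Lemmas

Running a policy on a schedule rounds its spending upwards. The next lemma shows that, for a suitable schedule, occasionally skipping the round cancels this effect in distribution.

**Lemma 3.** *Let a single-round policy select $N$ items, let $s\in(0,1]$, and set $y_i=\min\{k\ge0:\mathbb P[N>k]\le s^i\}$. With probability $s$, run the policy on the schedule $y$; otherwise do nothing. Then the amount withdrawn $Z$ satisfies $\mathbb P[Z>k]\le\mathbb P[N>k]$ for every integer $k\ge0$.*

*Proof.* The claim is trivial for $k\ge y_r$. If $y_{i-1}\le k<y_i$, then $Z>k$ requires that the policy is run and that $N>y_{i-1}$. This has probability at most $s^i$, and $s^i<\mathbb P[N>k]$ because $k<y_i$. ∎

**Lemma 4.** *Let $s\in(0,1]$.*

*(i) Every instance satisfies $\big(1+(T-1)s^r\big)\,OPT^{(r)}\ge s\cdot OPT$.*

*(ii) In an instance of $\mathsf{SAS}$, let $\pi$ be a policy that never selects more than $x_t$ items in round $t$. Then $OPT^{(r)}\ge s\big(\sigma(\pi)-s^r\sum_tOPT_t(x_t)\big)$.*

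*Proof.* Let $R(t,b)$ be the best $r$-tranche value of rounds $t,\dots,T$ with budget $b\le B$, and let $R(T+1,b)=0$. This function is non-decreasing in $b$ and at most $OPT^{(r)}$.

(i) By backward induction, some optimal fully adaptive policy uses in round $t$ a single-round policy $\pi_{t,b}$ that depends only on the remaining budget $b$. Suppose that $\pi_{t,b}$ selects $N\le b$ items.

Apply Lemma 3 to $\pi_{t,b}$ with $r-1$ tranches. By stochastic dominance, $\mathbb ER(t+1,b-Z)\ge\mathbb ER(t+1,b-N)$. If the policy is about to be cut off, use the last tranche to withdraw all the remaining money, and let the policy finish. This happens with probability at most $s\cdot s^{r-1}$, and it forfeits at most $OPT^{(r)}$ in the later rounds. Therefore
$$R(t,b)\ge s\,\sigma(\pi_{t,b})+\mathbb ER(t+1,b-N)-\mathbf 1[t<T]\,s^r\,OPT^{(r)}.$$
Substitute for $b$ the random budget left to the optimal policy at round $t$, and take expectations. The sum over $t$ telescopes to the claim.

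(ii) We may assume that $\pi$ is optimal subject to the caps $x_t$, so that it also consists of policies $\pi_{t,b}$. Apply Lemma 3 with $r$ tranches. When $\pi_{t,b}$ is run, it is cut off with probability at most $s^r$. By strong adaptive submodularity, the omitted part has conditional expected gain at most $OPT_t(x_t)$. Hence
$$R(t,b)\ge s\big(\sigma(\pi_{t,b})-s^rOPT_t(x_t)\big)+\mathbb ER(t+1,b-N),$$
and we telescope as before. ∎

## 4 Adaptive Submodular Objectives

In this section we define the exponent $\beta_r$ and then prove matching upper and lower bounds.

### 4.1 The Exponent

The following informal picture motivates the definition. Suppose that the gap is $g$, and measure money and value in units of $B/T$. Let $g^{K(u)}$ be the expected cost of following a hidden lifetime up to length $g^u$ with $r$ tranches. In a worst case, the value collected by then is $g$ times smaller than this cost. The round thus survives to length $g^u$ with probability $g^{K(u)-1-u}$. A further tranche of expected cost $g^z$ then reaches length $g^{u+1+z-K(u)}$. Since $K$ is itself the cost of $r$ such steps, we obtain a fixed-point equation.

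Formally, given a function $K$ and $z\ge0$, define
$$u_1(z)=z,\qquad u_{i+1}(z)=u_i(z)+1+\big(z-K(u_i(z))\big)^+\quad(1\le i<r).$$

**Lemma 5.** *For each $r$, there is a unique non-decreasing $1$-Lipschitz function $K:[0,\infty)\to[0,\infty)$ such that $K=0$ on $[0,r-1]$ and $K(u_r(z))=z$ for all $z\ge0$. The map $u_r$ is an increasing bijection from $[0,\infty)$ to $[r-1,\infty)$. The functions $K$ and $u_i$ take rational values at rational points.*

The proof is in Appendix A. From now on $K$ is this function, and
$$\beta_r:=u_r(1).$$
Since $K(u_i(z))\le K(u_r(z))=z$, the recursion simplifies to
$$u_{i+1}(z)-u_i(z)=1+z-K(u_i(z)).\tag{3}$$

Clearly $\beta_1=1$ and $\beta_2=3$. For $r=3$, we have $u_3(z)=2+3z$ when $z\le\frac12$. So $K(3)=\frac13$ and $\beta_3=5-\frac13=\frac{14}3$. For $r=4$, one finds $K(\frac{47}{13})=\frac2{13}$ and then $K(5)=\frac7{13}$, so $\beta_4=7-\frac7{13}=\frac{84}{13}$. The growth of the sequence is described by the next proposition, also proved in Appendix A.

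**Proposition 1.** *Let $Y_1,Y_2,\dots$ be independent with $\mathbb P[Y_j>a]=1/(1+a)$ for $a\ge0$, and let*
$$\gamma=\sum_{j\ge0}\mathbb P[Y_1+\dots+Y_j\le1].$$
*Then $\gamma(r-1)\le\beta_r\le\gamma(r+1)$.*

Numerically, $\gamma\approx1.74$.

### 4.2 A Greedy Policy

**Theorem 2.** *For all $r$ and $T$, we have $BGap_r^{\mathsf{AS}}(T)\le80\,r\,T^{1/\beta_r}$.*

*Proof.* Subtracting $f_t(\emptyset,\eta_t)$ from each objective can only increase the ratio, so we assume that these terms vanish. If now $OPT=0$, there is nothing to prove. Otherwise, scale the objectives so that $OPT=20B$, and set
$$g=T^{1/\beta_r},\qquad L=\lceil B/2\rceil,\qquad\mu=\frac1{2rg}.$$
The proof has three parts.

*1. The items.* In round $t$, let $\pi_t$ repeatedly select an item of largest conditional expected gain. It stops when that gain is below $1$ or when it has $L$ items. Let $N_t$ be the number of items that it selects, and let $F_t(k)$ be its value when cut off after $k$ items. Then
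$$F_t(k)\ge\mathbb E\min\{N_t,k\}.\tag{4}$$

Let $M_t$ be the largest gain available when $\pi_t$ stops. Let $W_t$ be the sum of the conditional expected gains of its selections, so that $\mathbb EW_t=F_t(L)$. The largest gain never increases along a run, so $M_t\le1+W_t/L$ under either stopping condition.

Apply Lemma 1 to $\pi_t$ and to the restriction of an optimal policy to round $t$. The optimal policy selects at most $B\le2L$ items in total. Summing over $t$ therefore gives
$$OPT\le B+3\sum_tF_t(L).\tag{5}$$

*2. The schedules.* For a schedule with $y_r\le L$, define its *profit* in round $t$ as $F_t(y_r)-\mu\,\mathbb EZ$, where $Z$ is given by (1) with $N=N_t$. Let $p_t\ge0$ be the largest profit. Lemma 6 below shows that $F_t(L)\le3(gp_t+B/T)$. By (5), we get $20B\le10B+9g\sum_tp_t$, and hence $\sum_tp_t\ge B/g$.

*3. The policy.* In round $t$, if at least $L$ units remain, run $\pi_t$ on its most profitable schedule. Otherwise skip the round.

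Let $A_t$ be the event that round $t$ is run. It is independent of $\eta_t$ and contains $A_T$. The value of the policy is
$$\sum_t\mathbb P[A_t]\,p_t+\mu\,\mathbb E[\text{total withdrawal}].$$
If $A_T$ fails, at least $B-L+1\ge B/2$ units have been withdrawn. The value is therefore at least
$$\mathbb P[A_T]\,\frac Bg+(1-\mathbb P[A_T])\,\frac{\mu B}2\ \ge\ \frac B{4rg}=\frac{OPT}{80rg}.\qquad∎$$

Appendix B shows how to implement this policy in polynomial time by sampling.

### 4.3 Lower Bounds

**Theorem 3.** *For every $r$ there is $c_r>0$ such that $BGap_r^{\mathsf{AS}}(T)\ge c_r\,T^{1/\beta_r}$ for all $T$.*

*Proof.* Let $U$ be the smallest set that contains $\beta_r$ and has the following closure property: if $u\in U$ and $z=K(u)>0$, then $u_1(z),\dots,u_{r-1}(z)\in U$. In this situation $u=u_r(z)$, so the new points lie in $(0,u-1]$. Hence $U$ is a finite set of positive rationals. Let $m=|U|$, and let $D$ be a common denominator of its elements. Both depend only on $r$.

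Take $g=j^D$ for an integer $j\ge2$, and set $T=g^{\beta_r}$ and $n=B=gT$. For $u\in U$, let $x_u=g^{u+1}$, which is an integer. Every round has objective $\min\{|S|,X\}$, where $X$ takes values in $\{1\}\cup\{x_u:u\in U\}$ and
$$q_u:=\mathbb P[X\ge x_u]=g^{K(u)-u-1}.$$
This is a valid distribution, because $K(u)-u$ is non-positive and non-increasing. By Lemma 2, the instance belongs to $\mathsf{AS}$.

A fully adaptive policy collects the minimum of $B$ and the sum of the lifetimes. Since $x_{\beta_r}=B$ and $q_{\beta_r}=1/T$, we get $OPT\ge(1-1/e)\,gT$.

Consider now a behaviour as in Lemma 2, with schedule $y$ and expected withdrawal $c$. Its value is at most
$$\mathbb E\min\{X,y_r\}\le1+\sum_{u\in U}q_u\min\{x_u,y_r\}.$$
We claim that each term of the sum is at most $\max\{1,c/g\}$. Fix $u\in U$ and let $z=K(u)$. The term is at most $q_ux_u=g^z$, which settles the claim if $z=0$ or $c\ge g^{z+1}$.

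Otherwise, let $\theta=c/g^{z+1}<1$ and write $u_i=u_i(z)\in U$. We show by induction that $y_i\le\theta x_{u_i}$. By (2), we have $y_1\le c=\theta x_{u_1}$. If $y_i\le\theta x_{u_i}<x_{u_i}$, then $\mathbb P[X>y_i]\ge q_{u_i}$. By (2) and (3),
$$y_{i+1}\le\frac c{q_{u_i}}=\theta\,g^{z+1}g^{u_i+1-K(u_i)}=\theta\,x_{u_{i+1}}.$$
Thus $q_uy_r\le\theta q_ux_u=c/g$, which proves the claim.

The value of the behaviour is therefore at most $1+m+mc/g$. Summing over the rounds gives
$$OPT^{(r)}\le(m+1)T+mB/g=(2m+1)T.$$
So the ratio is at least $\frac{1-1/e}{2m+1}\,T^{1/\beta_r}$. Consecutive horizons of the form $j^{D\beta_r}$ differ by a factor of at most $2^{D\beta_r}$, and monotonicity in $T$ completes the proof. ∎

The constant $c_r$ deteriorates as $r$ grows. A simpler instance shows when the gap becomes bounded.

**Theorem 4.** *Let $H_T=\sum_{k\le T}1/k$ and $h=H_T/r$. Then*
$$BGap_r^{\mathsf{AS}}(T)\ge\frac h{2+2\ln(1+2h)}.$$
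*Consequently, for $r=r(T)$, this gap is bounded if and only if $r=\Omega(\log T)$.*

*Proof.* Use the objective $\min\{|S|,X\}$ with $n=T$ and $\mathbb P[X\ge k]=1/k$ for $k\in[T]$. Let $B=\lceil TH_T\rceil\le2TH_T$. The sum $\Sigma$ of the lifetimes has mean $TH_T$ and variance at most $2T^2$. Hence
$$OPT\ge\mathbb E\min\{\Sigma,\mathbb E\Sigma\}=\mathbb E\Sigma-\tfrac12\mathbb E|\Sigma-\mathbb E\Sigma|\ge T\big(H_T-1/\sqrt2\big)\ge TH_T/2.$$

For a behaviour with schedule $y$, let $a_i=\min\{y_i+1,T\}$. By (2), we have $c\ge\sum_i(a_i/a_{i-1}-1)$. The AM–GM inequality then gives $a_r\le(1+c/r)^r$. So the value of the behaviour is at most $1+\ln a_r\le1+r\ln(1+c/r)$.

By Jensen's inequality, $OPT^{(r)}\le rT\,(1+\ln(1+2h))$, which gives the stated bound. The sufficiency of $r=\Omega(\log T)$ follows from Theorem 1. ∎

### 4.4 Technical Lemma

**Lemma 6.** *In the proof of Theorem 2, $F_t(L)\le3\max\{gp_t,\,B/T\}$.*

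*Proof.* We drop the index $t$. Let $a=\max\{p,\,B/(gT)\}$, and define
$$\xi(u)=a\,g^{u+1},\qquad y(u)=\min\{L,\lceil\xi(u)\rceil\}\ge1.$$
Since $\xi(\beta_r)=agT\ge B$, we have $y(\beta_r)=L$. It therefore suffices to show that the finite quantity
$$C=\sup_{z\in[0,1]}\frac{F(y(u_r(z)))}{a\,g^z}$$
is at most $3$.

Every $u\in[0,\beta_r]$ satisfies $u\le u_r(K(u))$, and so $F(y(u))\le Cag^{K(u)}$. It follows that
$$\mathbb P[N>y(u)]\le C\,g^{K(u)-u-1}.\tag{6}$$
Indeed, the left side is zero if $y(u)=L$. Otherwise $y(u)\ge\xi(u)$, and (4) gives $F(y(u))\ge\xi(u)\,\mathbb P[N>y(u)]$.

Fix $z\in[0,1]$, write $u_i=u_i(z)$, and consider the schedule $y_i=y(u_i)$. If $N>0$, then $Z=y_i\le\xi(u_i)+1$ for the largest $i$ with $N>y_{i-1}$. Therefore
$$\mathbb EZ\le\mathbb P[N>0]+\xi(u_1)+\sum_{i=2}^r\xi(u_i)\,\mathbb P[N>y_{i-1}].$$
By (4), the first term is at most $F(y_r)\le Cag^z$. The second term equals $ag^{1+z}$. By (6) and (3), each term of the sum is at most
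$$Ca\,g^{u_i-u_{i-1}+K(u_{i-1})}=Ca\,g^{1+z}.$$
Thus $\mathbb EZ\le(1+rC)\,ag^{1+z}$.

The profit of this schedule is at most $p\le a$, so
$$F(y_r)\le a+\mu\,\mathbb EZ\le ag^z\Big(1+\frac{1+rC}{2r}\Big).$$
Taking the supremum over $z$ gives $C\le\frac32+\frac C2$, that is, $C\le3$. ∎

## 5 Strongly Adaptive Submodular Objectives

We now turn to the class studied in [1], where the dependence on $T$ disappears.

**Theorem 5.** *Let $\ell\ge2$ be an integer and let $r\ge\ell\ln(19\ell^6)$. Every instance of $\mathsf{SAS}$ satisfies $OPT^{(r)}\ge(1-7/\ell)\,OPT$. In particular,*
$$\sup_TBGap_r^{\mathsf{SAS}}(T)\le1+O\Big(\frac{\log r}r\Big).$$

*Proof.* Lemma 7 below gives caps $x_t\le B$ with $\sum_tx_t\le9\ell^5B$. It also gives a policy of value at least $(1-5/\ell)OPT$ that respects these caps.

Divide the rounds into consecutive groups, starting a new group whenever the sum of the caps would exceed $B$. Two consecutive groups have total cap more than $B$, so there are at most $19\ell^5$ groups. The caps of one group form a feasible budget split. Hence $\sum_tOPT_t(x_t)\le19\ell^5\,OPT$.

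Apply Lemma 4(ii) with $s=1-1/\ell$. Since $s^r\le1/(19\ell^6)$, we obtain
$$OPT^{(r)}\ge(1-1/\ell)(1-6/\ell)\,OPT\ge(1-7/\ell)\,OPT.$$
For large $r$, we can take $\ell=\Theta(r/\log r)$. ∎

The next theorem shows that this bound is tight up to the logarithm.

**Theorem 6.** *For every $r$, we have $\sup_TBGap_r^{\mathsf{SAS}}(T)\ge1+\frac1{r+1}$, even for stochastic probing.*

*Proof.* We use the instance from the lower bound of [1]. Let $T$ be a large square and let $n=B=T^{3/2}$. In each round, each item is independently active with probability $p=T^{-1/2}$. A round is worth $1$ if an active item is selected, and $0$ otherwise.

Leaving each round at its first active item gives $OPT\ge\mathbb E\min\{T,\mathrm{Bin}(B,p)\}=(1-o(1))T$.

Let $\alpha=-\ln(1-p)$, so that $\alpha B=(1+o(1))T$. Consider single-round policies with $i$ tranches and an unlimited supply of items. Let $\varphi_i$ be the infimum, over these policies, of
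$$2\,\mathbb P[\text{no active item is selected}]+\alpha\,\mathbb E[\text{withdrawal}].$$
Then $\varphi_i\le\varphi_0=2$.

If the first tranche has size $k$, then with probability $e^{-\alpha k}$ the first $k$ items are all inactive. In that case the policy either stops or continues with one tranche fewer. Hence
$$\varphi_{i+1}\ge\min_{y\ge0}\,(y+e^{-y}\varphi_i)\ge1+\ln\varphi_i.$$
Since $\ln(1+a)\ge2a/(2+a)$ for $a\ge0$, induction gives $\varphi_r\ge1+\frac2{r+2}$.

Summing over the rounds, we get $2(T-OPT^{(r)})+\alpha B\ge T\varphi_r$. Therefore $OPT^{(r)}\le\big(1-\frac1{r+2}+o(1)\big)T$, and the claim follows as $T\to\infty$. ∎

### 5.1 Technical Lemma

An optimal policy may spend the whole budget in any one round, so the trivial caps sum to $TB$. The next lemma replaces the factor $T$ by a constant.

**Lemma 7.** *For every instance of $\mathsf{SAS}$ and every integer $\ell\ge2$, there are integers $x_t\in[0,B]$ with $\sum_tx_t\le9\ell^5B$ and a policy of value at least $(1-5/\ell)OPT$ that never selects more than $x_t$ items in round $t$.*

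*Proof.* We may assume $OPT>0$ and scale the objectives so that $OPT=B$. Let $\pi^*$ be an optimal policy. Suppose that in round $t$ it selects $N_t$ items and has expected reward $w_t$, and let $d_t=\mathbb EN_t$.

Let $G_t(k)$ be the value of $k$ steps of the adaptive greedy policy in round $t$, with $G_t(k)=G_t(n)$ for $k>n$. The increment $\delta_{t,k}=G_t(k)-G_t(k-1)$ is the expected largest gain after $k-1$ steps, so it is non-increasing in $k$. Lemma 1 gives
$$OPT_t(k)\le G_t(m)+k\,\delta_{t,m+1}\qquad\text{for all integers }k,m\ge0.\tag{7}$$

Interpolate $G_t$ linearly. It is then non-negative, non-decreasing and concave. The maximum of $\sum_tG_t(b_t)$ subject to $\sum_tb_t\le B$ is attained by taking the $B$ largest increments, and thus at an integer vector. Hence
$$\sum_tG_t(d_t)\le OPT=B.\tag{8}$$
The rest of the proof has four parts.

*1. Reserved rounds.* A *slot* is a pair $(t,k)\in[T]\times[B]$, and its *rate* is $\delta_{t,k}$. For $j\in[\ell+1]$, a *$j$-slot* is a slot of rate at least $j/\ell$. For any $k$ distinct slots of round $t$, the sum of their rates is at most $G_t(k)$.

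For each $j$ separately, scan the rounds backwards from $T$ and form blocks of consecutive rounds. Close a block as soon as it contains at least $B$ $j$-slots; it then contains fewer than $2B$. Stop when $\ell^2$ blocks have been closed or when the rounds run out. Let $J_j$ be the set of scanned rounds. It contains at most $2\ell^2B$ $j$-slots.

Call $j$ *rich* if $\ell^2$ blocks were closed. If $j$ is not rich, then $J_j=[T]$. The index $\ell+1$ is not rich, since $B$ slots of rate above $1$ would give a policy of value above $OPT$.

For each rich $j$, let $Q_j$ be its block with the smallest sum of the $w_t$. This sum is at most $B/\ell^2$. Call a round *reserved* if it belongs to some $Q_j$, and *ordinary* otherwise. Then
$$\sum_{t\text{ ordinary}}w_t\ge B-B/\ell.\tag{9}$$

*2. The caps.* Let $j(t)$ be the largest $j$ with $t\notin J_j$, or $0$ if there is none. If $j(t)>0$, then $j(t)$ is rich and all the rounds of $Q_{j(t)}$ come after $t$. In every case, $j(t)\le\ell$ and $t\in J_{j(t)+1}$. Put $\rho_t=(j(t)+1)/\ell\le2$.

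Let $m_t$ be the largest number of $j$-slots in round $t$, over all $j$ with $t\in J_j$. Then
$$\sum_tm_t\le2(\ell+1)\ell^2B\le4\ell^3B,\qquad\text{and}\qquad\delta_{t,m_t+1}<\rho_t\ \text{ if }m_t<B.\tag{10}$$

If $m_t=0$, set $x_t=0$. Otherwise, set
$$k_t=\ell\,(\lceil d_t\rceil+m_t),\qquad x_t=\min\{B,\ \ell k_t\}.$$
In both cases $m_t\le x_t\le\ell^2(d_t+2m_t)$. Hence $\sum_tx_t\le9\ell^5B$.

*3. The value beyond the caps.* Let $e_t=\mathbb E(N_t-x_t)^+$. Let $D_t$ be the expected gain of $\pi^*$ in round $t$ from the items after its first $x_t$. We claim that
$$D_t\le\rho_te_t+\frac{G_t(d_t)+2d_t}\ell.\tag{11}$$

If $x_t=B$, then $D_t=0$. If $m_t=0$, every conditional expected gain is at most $\delta_{t,1}<\rho_t$, so $D_t\le\rho_te_t$.

In the remaining case, $x_t=\ell k_t$ and $m_t<B$. As in [1, Lemma 1], cut the selections beyond the cap into batches of $k_t$ items. The expected number of batches that are started is at most
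$$\nu=\mathbb P[N_t>x_t]+e_t/k_t.$$
We have $k_t\nu\le d_t$, because $k_t\le x_t$. We also have $k_t\nu\le d_t/\ell+e_t$, by Markov's inequality.

By strong adaptive submodularity, each started batch has conditional expected gain at most $OPT_t(k_t)$. By (7) and (10),
$$D_t\le\nu\big(G_t(m_t)+k_t\rho_t\big)\le\frac{d_t}{k_t}G_t(m_t)+\rho_te_t+\frac{2d_t}\ell.$$
Finally, since $G_t$ is non-negative, non-decreasing and concave,
$$\frac{d_t}{k_t}G_t(m_t)\le\frac1\ell\cdot\frac{d_t}{d_t+m_t}\,G_t(d_t+m_t)\le\frac{G_t(d_t)}\ell.$$
This proves (11).

*4. The policy.* The new policy maintains a simulated run of $\pi^*$.

- In an ordinary round $t$, it follows $\pi^*$ for at most $x_t$ real selections. It then samples a state conditioned on its observations, and completes the round of $\pi^*$ on that state without making real selections. If $j(t)>0$, then for each such virtual selection it books a previously unbooked $j(t)$-slot in $Q_{j(t)}$.
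- In a reserved round, it simulates $\pi^*$ on an independently sampled state. On the real state, it runs the greedy policy for as many steps as there are booked slots in that round.

The simulated run has the same law as a real run of $\pi^*$, and it makes at most $B$ selections. A slot is therefore always available for booking, since $Q_j$ contains at least $B$ $j$-slots. Each real selection corresponds to a distinct selection of the simulated run, so the budget is respected. At most $m_t\le x_t$ slots are booked in a reserved round $t$, so the caps are respected as well.

Slots are booked before their round starts, and hence independently of its state. So the expected reward of the reserved rounds is at least the expected sum of the booked rates. The slots booked from an ordinary round $t$ contribute at least $e_t\,j(t)/\ell=(\rho_t-1/\ell)e_t$ to this sum. By (8), (9) and (11), and since $e_t\le d_t$, the value of the policy is at least
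$$\sum_{t\text{ ordinary}}\Big(w_t-D_t+\big(\rho_t-\tfrac1\ell\big)e_t\Big)\ \ge\ B-\frac B\ell-\frac1\ell\sum_t\big(G_t(d_t)+3d_t\big)\ \ge\ \Big(1-\frac5\ell\Big)B.\qquad∎$$

## 6 Conclusions

The number of budget decisions that a round needs depends sharply on the form of diminishing returns. Under strong adaptive submodularity, $\tilde\Theta(1/\epsilon)$ decisions are necessary and sufficient for a $1-\epsilon$ fraction of the optimum. Under adaptive submodularity alone, even a constant fraction requires $\Theta(\log T)$ decisions, and a fixed number $r$ of them leaves a gap of order $T^{1/\beta_r}$.

Two questions remain open. Theorems 5 and 6 differ by a factor of $\log r$, and we conjecture that the true gap is $1+\Theta(1/r)$. Also, our results do not narrow the interval $[e/(e-1),\,2]$ that [1] obtains for one tranche.

## A Missing Proofs from Section 4.1

### A.1 Proof of Lemma 5

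Let $K$ be any non-negative, non-decreasing, $1$-Lipschitz function. The recursion can be written as
$$u_{i+1}(z)=1+\max\big\{u_i(z),\ z+u_i(z)-K(u_i(z))\big\}.$$
The map $u\mapsto u-K(u)$ is non-decreasing. By induction, $u_i$ is continuous, $u_i(0)=i-1$, and $u_i(z)-z$ is non-decreasing. So $u_r$ is an increasing bijection onto $[r-1,\infty)$ with a $1$-Lipschitz inverse. Let $\Gamma K$ be this inverse, extended by zero on $[0,r-1]$. The lemma asks for a fixed point of $\Gamma$.

If $K=K'$ on $[0,a]$, then $\Gamma K=\Gamma K'$ on $[0,a+1]$. Indeed, $u_r(z)\le a+1$ forces $u_i(z)\le a$ for all $i<r$, so $K$ and $K'$ produce the same sequence from $z$.

Starting from the zero function, the $j$-th and $(j+1)$-st iterates of $\Gamma$ therefore agree on $[0,j]$. The iterates stabilize on every bounded interval, and their limit is a fixed point. Any two fixed points agree at $0$, and hence everywhere by the same argument.

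Finally, $\Gamma$ preserves the class of piecewise linear functions with rational breakpoints and coefficients. This gives the rationality claim. ∎

### A.2 Proof of Proposition 1

For $z\in[0,1]$, let
$$I(z)=\int_0^{u_r(z)}\frac{du}{1+z-K(u)},\qquad h_i=1+z-K(u_i(z)).$$
We have $2\ge h_1\ge\dots\ge h_r=1$. By (3), the interval $[u_i(z),u_{i+1}(z)]$ has length $h_i$. The integrand on it lies between $1/h_i$ and $1/h_{i+1}$. Its contribution therefore lies between $1$ and $h_i/h_{i+1}\le1+h_i-h_{i+1}$. The interval $[0,u_1(z)]$ contributes at most $1$. Hence
$$r-1\le I(z)\le r+1.$$

Let $\Sigma_j=Y_1+\dots+Y_j$. For every $a\ge0$,
$$1=\sum_{j\ge0}\mathbb P[\Sigma_j\le a<\Sigma_{j+1}]=\sum_{j\ge0}\mathbb E\,\frac{\mathbf 1[\Sigma_j\le a]}{1+a-\Sigma_j}.$$
Set $a=1-K(u)$ and integrate over $u\in[0,\beta_r]$. The condition $\Sigma_j\le1-K(u)$ holds exactly when $\Sigma_j\le1$ and $u\le u_r(1-\Sigma_j)$. We obtain
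$$\beta_r=\sum_{j\ge0}\mathbb E\big[\mathbf 1[\Sigma_j\le1]\,I(1-\Sigma_j)\big].$$
The bounds on $I$ now give the claim. ∎

## B Polynomial-time Implementation of Theorem 2

We adopt the computational assumptions of [1]. The objectives can be evaluated, and the states can be sampled conditionally, in polynomial time. Every increment is at most $\Lambda$ and $OPT\ge\lambda$, where $\Lambda$, $1/\lambda$, $n$, $T$ and $B$ are polynomially bounded. We normalize $f_t(\emptyset,\cdot)=0$.

**Corollary 1.** *For each fixed $r$, there is a randomized polynomial-time $r$-tranche policy for $\mathsf{AS}$ with expected value at least $OPT/(200\,r\,T^{1/\beta_r})$.*

*Proof.* We have $\lambda\le OPT\le B\Lambda$. Try every power of two in $[\lambda/(40B),\Lambda]$ as the unit of value. For one of these choices, $20B\le OPT\le40B$. With exact expectations, the proof of Theorem 2 then gives value at least $B/(4rg)\ge OPT/(160rg)$.

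At each step of $\pi_t$, estimate all gains with fresh samples, so that the largest error has conditional expectation at most $\delta$. Let $\pi_t$ use these estimates, and define $F_t(k)$ as the expected sum of the estimated gains of its first $k$ selections. Then (4) holds exactly, and so does Lemma 6.

The true value of round $t$ differs from $F_t$ by $O(B\delta)$. The bound on $M_t$ changes by at most the sum of the errors in that round. So (5) holds up to an additive term $O(TB^2\delta)$.

The numbers $F_t(k)$ and $\mathbb P[N_t>k]$ can be estimated by simulation. By (1), the profit of a schedule is a sum of terms that each involve at most two consecutive entries. Dynamic programming therefore finds a schedule whose expected profit is at least $p_t-\delta$.

Finally, simulate the policies obtained from the different units and keep the empirically best one. This loses at most $\delta$ more in expectation.

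By Hoeffding's inequality, all these estimates take time polynomial in the input size and $1/\delta$. The total loss is $O(TB^2\delta)$. For an inverse-polynomial $\delta$ it is at most $OPT/(800rg)$, and $\frac1{160}-\frac1{800}=\frac1{200}$. ∎
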